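\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\spt}{\operatorname{spt}}

\title[Singular generalized barycenters]{Singular generalized barycenters in adversarial multiclass classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Adversarial learning, Generalized barycenter problem, $\infty$-Wasserstein distance, Absolute continuity, Hausdorff dimension}

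\begin{document}

\begin{abstract}
We ask whether a multiclass data distribution with a density always admits an optimal adversarial attack with a density. For two classes it does. For many classes it need not, even when perturbations are measured in the Euclidean norm: we construct eighteen bounded, compactly supported densities in the plane whose generalized barycenter is unique and lives on a set of Hausdorff dimension one. In particular, the absolute continuity of $p$-Wasserstein barycenters, known for all $1<p<\infty$, fails at $p=\infty$. We also study how much dimension the adversary can be forced to lose with $K$ classes in $\R^d$. For the Euclidean norm there is always an optimal attack of dimension at least $d-K+2$. For the $\ell^\infty$ norm the worst-case dimension is exactly $\max\{2,\lceil 2d/K\rceil\}$, and it is attained by smooth densities.
\end{abstract}

\maketitle

\section{Introduction}

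This paper concerns the regularity of optimal attacks in adversarial multiclass classification. The data are finite measures $\mu_1,\dots,\mu_K$ on $\R^d$, one for each class. An adversary may move every input by at most $\varepsilon$ in a norm $\|\cdot\|$, and wants the best possible classifier to be as inaccurate as possible. Garc\'ia Trillos, Jacobs and Kim \cite{GJK} showed that the adversary's task is the \emph{generalized barycenter problem}
\begin{equation}\label{eq:GB}
\min_{\lambda,\widetilde\mu_1,\dots,\widetilde\mu_K}\big\{\lambda(\R^d)\;:\;\lambda\ge\widetilde\mu_i,\ \ W_\infty(\mu_i,\widetilde\mu_i)\le\varepsilon\ \text{ for all } i\in[K]\big\}.
\end{equation}
The optimal value is the best robust accuracy, the measures $\widetilde\mu_i$ form an optimal attack, and $\lambda$ is called a generalized barycenter. This extends the binary theory of \cite{BCM,PJ}. It has since been used to construct robust classifiers \cite{GJK2}, to compute lower bounds for the adversarial risk \cite{GJKW}, and, with strictly convex costs in place of the budget, to prove uniqueness and limit theorems \cite{KK}.

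It is shown in \cite{GJK} that finitely supported data have a finitely supported generalized barycenter. We consider the opposite situation.
\begin{quote}
\emph{If every class has a density, is there a generalized barycenter with a density? If not, how thin can the barycenter be forced to be?}
\end{quote}
The question has a direct meaning for the adversary. If the attacked distribution is singular and the clean one is not, then one exactly observed sample tells them apart.

For classical barycenters the answer is positive. Agueh and Carlier \cite{AC} proved that $2$-Wasserstein barycenters inherit bounded densities, and Kim and Pass \cite{KP} proved absolute continuity on compact manifolds. Brizzi, Friesecke and Ried obtained absolute continuity for smooth convex costs with nondegenerate Hessian \cite{BFRh} and for $W_p$ with any $1<p<\infty$ \cite{BFRp}. The size of the density is studied in \cite{BP} for such $p$, and in \cite{CCE} for $p=1$. Problem \eqref{eq:GB} corresponds to $p=\infty$, which none of these results covers.

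Our main result is that absolute continuity fails at this endpoint, already in the Euclidean plane. For norms whose unit sphere has flat pieces there is a simple reason. A class can slide along a face at no cost, so it prescribes only a projection of $\lambda$, and a few projections with densities can determine a singular measure. This mechanism gives the exact worst-case dimension for $\ell^\infty$. It is not available for the Euclidean norm, where the singularity has to be built over infinitely many scales without making any class singular.

We also show that the two norms behave very differently in high dimension. With $d=3072$ and $K=10$, smooth data can force the optimal $\ell^\infty$ attack onto a subspace of dimension $615$, whereas an $\ell^2$ adversary can always keep dimension at least $3064$.

Some of our tools are borrowed. Certifying uniqueness by a sum of functions of projections is a standard idea in tomography \cite{FLRS}, and singular measures with regular coordinate projections appear in the multistochastic transport problem \cite{GKZ}. The $\ell^\infty$ examples use a theorem of Lov\'asz, Saks and Schrijver \cite{LSS}, much as it is used to construct universally rigid frameworks in \cite{Alf}. The lower bounds combine a Hessian comparison as in \cite{AC,KP}, displacement interpolation \cite{McC}, and approximation of $W_\infty$ by finite costs as in \cite{CDJ}.

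\subsection{Outline of paper}
Section \ref{sec:prelim} fixes notation and states the results. Section \ref{sec:lower} proves the lower bounds on the dimension. Section \ref{sec:euclid} contains the Euclidean construction. Section \ref{sec:examples} treats $\ell^\infty$ and other polyhedral norms, and section \ref{sec:concl} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

Throughout, $K\ge2$, $|\cdot|$ is the Euclidean norm, and $\BB$ is the closed unit ball of $\|\cdot\|$. By scaling we take $\varepsilon=1$. Thus $W_\infty(\mu,\nu)\le1$ means that $\mu$ and $\nu$ have a coupling concentrated on $\{\|x-y\|\le1\}$. We write $\lambda\ll\HH^m$ if $\lambda$ vanishes on sets of zero $m$-dimensional Hausdorff measure. For $m=d$ this is absolute continuity.

\subsection{Centers}
A \emph{center} of measures $\mu_1,\dots,\mu_K$ of equal mass is a measure $\lambda$ with $W_\infty(\mu_i,\lambda)\le1$ for all $i$. For probability measures this means, by gluing, that there are random vectors $X_i\sim\mu_i$ and $Y\sim\lambda$ with $\|X_i-Y\|\le1$ almost surely. If a center exists, then comparing masses shows that the generalized barycenters are exactly the centers, and that $\widetilde\mu_i=\lambda$ in every solution of \eqref{eq:GB}.

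For general data we use \cite[Propositions 3.1 and 3.5]{GJK}. Problem \eqref{eq:GB} has a solution $\lambda=\sum_A\lambda_A$, indexed by the nonempty $A\subseteq[K]$, together with decompositions $\mu_i=\sum_{A\ni i}\mu_{i,A}$ such that $\lambda_A$ is a center of $(\mu_{i,A})_{i\in A}$. Replacing each $\lambda_A$ by another center of the same measures gives another solution.

\begin{remark}\label{rem:reduce}
To find a generalized barycenter $\lambda\ll\HH^m$, it therefore suffices to show that $K$ absolutely continuous probability measures that have a center also have a center $\ll\HH^m$. Families of fewer than $K$ measures are covered by repeating one of them. We may also split the coupling $(X_1,\dots,X_K,Y)$ into countably many events and treat each separately.
\end{remark}

\subsection{Main results}

\begin{theorem}\label{thm:euclid}
Let $\|\cdot\|$ be the Euclidean norm, $d\ge2$ and $K\ge18$. There are $K$ probability measures on $\R^d$ with bounded, compactly supported densities that have exactly one center, and this center is supported on a compact set of Hausdorff dimension $d-1$. In particular, the generalized barycenter and the optimal attack are unique and singular.
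\end{theorem}

Every measure other than this center has $\max_iW_\infty(\mu_i,\cdot)>1$. The center is therefore also the unique minimizer of $\max_iW_\infty(\mu_i,\cdot)$, that is, the $\infty$-Wasserstein barycenter.

The next result limits the loss of dimension.

\begin{theorem}\label{thm:lower}
Let $\mu_1,\dots,\mu_K$ be absolutely continuous. There is a generalized barycenter $\lambda\ll\HH^m$ in each of the following cases:
\begin{enumerate}
\item[(i)] any norm, and $m=\lceil d/K\rceil$;
\item[(ii)] any norm, $K=2$, and $m=d$;
\item[(iii)] the Euclidean norm, $K\le d+1$, and $m=d-K+2$.
\end{enumerate}
If the $\mu_i$ have compact supports and densities at most $M$, one can arrange that $\lambda(B(y,\rho))\le CM\rho^m$ for all $y\in\R^d$ and $\rho\in(0,1)$, where $C$ depends only on $K$ and the normed space.
\end{theorem}

By (i), the dimension in \textbf{Theorem} \ref{thm:euclid} is optimal when $d=2$. For $\ell^\infty$ we determine the worst case for all $K$ and $d$.

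\begin{theorem}\label{thm:cube}
Let $\|\cdot\|$ be the $\ell^\infty$ norm, $d\ge2$, and $m=\max\{2,\lceil2d/K\rceil\}$.
\begin{enumerate}
\item[(i)] Any $K$ absolutely continuous measures have a generalized barycenter $\lambda\ll\HH^m$.
\item[(ii)] There are $K$ probability densities in $C_c^\infty(\R^d)$ whose generalized barycenter is unique and supported on an $m$-dimensional linear subspace.
\end{enumerate}
\end{theorem}

\section{Lower bounds on the dimension}\label{sec:lower}

We replace the budget by a smooth cost and prove an estimate that does not deteriorate as the cost becomes steep. Let $h\ge0$ be a smooth, even, uniformly convex function on $\R^d$. We say that $h$ has \emph{property $(P_m)$} if, whenever $\sum_{j=1}^K\nabla h(z_j)=0$, the matrices $H_j=D^2h(z_j)$ satisfy
\begin{equation}\label{eq:Pm}
\sum_{j}H_j\le KH_i\quad\text{on a subspace of dimension $m$, for some } i\in[K].
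\end{equation}

\begin{lemma}\label{lem:Pm}
Every such $h$ has property $(P_m)$ for $m=\lceil d/K\rceil$, and for $m=d$ if $K=2$. For $n>0$ and $K\le d+1$, the function $h(z)=e^{n(|z|^2-1)/2}$ has property $(P_{d-K+2})$.
\end{lemma}

\begin{proof}
Choose coordinates in which $\sum_jH_j=I$, and let $V_i$ be spanned by the eigenvectors of $H_i$ with eigenvalue at least $1/K$. A nonzero $v$ orthogonal to every $V_i$ would satisfy $|v|^2=\sum_iv\cdot H_iv<|v|^2$. Hence the $V_i$ span $\R^d$, and one of them has dimension at least $d/K$. If $K=2$, evenness gives $z_2=-z_1$ and $H_1=H_2$.

For the exponential cost, $\nabla h(z_j)=a_jz_j$ and $H_j=a_j(I+nz_jz_j^T)$, where $a_j=nh(z_j)$. Order the indices so that $|z_1|\ge|z_2|\ge\cdots$, and hence $a_1\ge a_2\ge\cdots$. From $\sum_ja_jz_j=0$ we get $a_1\le(K-1)a_2$. If $v$ is orthogonal to $z_3,\dots,z_K$, then $a_2z_2\cdot v=-a_1z_1\cdot v$, so
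\[
\sum_jv\cdot H_jv=\sum_ja_j|v|^2+na_1\Big(1+\frac{a_1}{a_2}\Big)(z_1\cdot v)^2\le K\,v\cdot H_1v.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:frostman}
Suppose $h$ has property $(P_m)$, and let $\mu_i$ be compactly supported probability measures with densities at most $M$. Let $(X_1,\dots,X_K,Y)$ minimize $\EE\sum_ih(X_i-Y)$ subject to $X_i\sim\mu_i$. Then for every ball $B$ of radius $\rho\in(0,1)$,
\[
\PP\big(Y\in B,\ \max_i\|X_i-Y\|\le2\big)\le CM\rho^m,
\]
with $C$ independent of $h$.
\end{proposition}

\begin{proof}
\textbf{Step 1: transport maps.} The law of $(X_i)$ is optimal for the continuous cost $\min_y\sum_ih(x_i-y)$. Let $\psi_i\in C(\spt\mu_i)$ be optimal dual potentials (see \cite{Kel,CE}), and set
\[
\varphi_i(y):=\max_{x\in\spt\mu_i}\{\psi_i(x)-h(x-y)\}.
\]
These functions are locally semiconvex, and $\sum_i\varphi_i\le0$. If $(x_1,\dots,x_K,y)$ lies in the support of the optimal coupling, then $\sum_i\varphi_i(y)=0$, the maxima are attained at the $x_i$, and the vectors $p_i=\nabla h(x_i-y)$ sum to zero.

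On bounded sets, $\varphi_i(w)\ge\varphi_i(y)+p_i\cdot(w-y)-C_h|w-y|^2$. Since $\varphi_i\le-\sum_{j\ne i}\varphi_j$, it follows that
\[
|\varphi_i(w)-\varphi_i(y)-p_i\cdot(w-y)|\le KC_h|w-y|^2.
\]
Comparing these expansions at two points of the support $\Gamma$ of $Y$ shows that $\nabla\varphi_i$ exists and is Lipschitz on $\Gamma$. Thus $X_i=\Phi_i(Y)$ for the Lipschitz map $\Phi_i(y)=y+(\nabla h)^{-1}(\nabla\varphi_i(y))$ on $\Gamma$. By the area formula,
\begin{equation}\label{eq:area}
\PP(Y\in E)\le\mu_i(\Phi_i(E))\le M\int_E|\det D\Phi_i|\qquad\text{for Borel }E\subseteq\Gamma.
\end{equation}

\textbf{Step 2: eigenvalues.} By Alexandrov's theorem, all $\varphi_i$ are twice differentiable at Lebesgue almost every $y\in\Gamma$. At such a point put $H_i=D^2h(\Phi_i(y)-y)$ and $S_i=H_i+D^2\varphi_i(y)$. Then $D\Phi_i=H_i^{-1}S_i$. The definition of $\varphi_i$ gives $S_i\ge0$. Since $y$ maximizes $\sum_j\varphi_j$, we also have $\sum_jS_j\le\sum_jH_j$.

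The eigenvalues of $D\Phi_i$ are therefore nonnegative. By \eqref{eq:Pm} and the min-max principle, for some $i$ at least $m$ of them are at most $K$. For $a\ge0$ we have $a/(1-\rho+\rho a)\le\min\{1/\rho,\max\{1,a\}\}$, so for this $i$,
\begin{equation}\label{eq:det}
\det D\Phi_i\le K^m\rho^{m-d}\det\big((1-\rho)I+\rho D\Phi_i\big).
\end{equation}

\textbf{Step 3: interpolation.} The map $(1-\rho)\mathrm{id}+\rho\Phi_i$ is injective on $\Gamma$. Indeed, write $x=\Phi_i(y)=y+z$ and $\bar x=\Phi_i(\bar y)=\bar y+\bar z$. Optimality in the definition of $\varphi_i$ gives $h(z)+h(\bar z)\le h(x-\bar y)+h(\bar x-y)$. If $y+\rho z=\bar y+\rho\bar z$, the two arguments on the right are $(1-\rho)z+\rho\bar z$ and $(1-\rho)\bar z+\rho z$. Strict convexity then forces $z=\bar z$ and $y=\bar y$.

Let $E_i$ be the set of $y\in\Gamma\cap B$ at which \eqref{eq:det} holds and $\|\Phi_i(y)-y\|\le2$. The injective map above sends $E_i$ into a ball of radius $C\rho$. By \eqref{eq:area}, \eqref{eq:det} and the area formula, $\PP(Y\in E_i)\le CM\rho^{m-d}\rho^d$. Lebesgue null sets have probability zero by \eqref{eq:area}, so summing over $i$ finishes the proof.
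\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose first that the $\mu_i$ are as in \textbf{Proposition} \ref{prop:frostman} and have a center. In case (iii) take $h_n(z)=e^{n(|z|^2-1)/2}$. Otherwise let $h_n$ be $|z|^2$ plus an even mollification, at scale $1/n$, of $n\operatorname{dist}(z,\BB)$. In both cases $h_n$ is bounded on $\BB$ uniformly in $n$, and tends to infinity uniformly outside every neighborhood of $\BB$.

Since a center exists, the optimal costs are bounded in $n$. The optimal couplings therefore satisfy $\PP(\|X_i-Y\|>1+\eta)\to0$ for every $\eta>0$. They are tight, and the law $\lambda$ of $Y$ in any weak limit is a center. \textbf{Lemma} \ref{lem:Pm} and \textbf{Proposition} \ref{prop:frostman}, applied to open balls, give $\lambda(B(y,\rho))\le CM\rho^m$. This estimate is homogeneous in the measures, and summing it over the strata $\lambda_A$ proves the quantitative statement.

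For general densities $\varrho_i$, split the coupling according to the integer part of $\max_i(|X_i|+\varrho_i(X_i))$. On each event the marginals have bounded densities and supports, and \textit{Remark} \ref{rem:reduce} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:euclid}}\label{sec:euclid}

We work in the plane with $K=18$ until the end of the section. Let us first describe the idea informally.

The eighteen classes approximately prescribe eighteen projections of a center. Every polynomial of degree at most eight in the vertical coordinate is a sum of functions of nine of these projections, so the projections can confine mass near two parallel segments. On the segments we place complementary patterns of short dashes. The patterns cancel in every projection, which is what allows the classes to keep their densities.

Occasional gaps interrupt the cancellation. Next to a gap, nine projections reveal the dashes of one block. Its other nine projections then help to reveal the following blocks, and so on. Finally, every dash is repeated many times in the vertical direction with slightly rotated attack directions, which spreads the classes over sets of positive area. The whole construction is then iterated inside every dash.

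\subsection{The construction}
For $j\in J:=\{\pm1,\dots,\pm9\}$ put
\[
t_j(u,v):=u+jv,\qquad e_j:=\operatorname{sign}(2-j^2),\qquad c_j:=|2-j^2|.
\]
Call $\alpha\in\R^J$ \emph{balanced} if $\sum_j\alpha_je_jt_j=0$. An example is $\alpha^\circ$, with $\alpha^\circ_{\pm1}=8$ and all other entries equal to $1$. Let $E(\omega):=\exp\big(\omega\left(\begin{smallmatrix}0&2\\1&0\end{smallmatrix}\right)\big)$. For small $\omega$,
\begin{equation}\label{eq:slope}
t_j\big(E(\omega)(u,v)\big)=(1+O(\omega))\big(u+(j+e_jc_j\omega+O(\omega^2))v\big).
\end{equation}
Let $n_j(\omega)$ be the normalized gradient of the linear function $e_jt_j\circ E(\omega)$.

The scales at level $k$ are
\[
\eta_k=k^{-2},\quad N_k=2^{k^3},\quad r_k=2^{-\lfloor k^{7/2}\rfloor},\quad T_k=\prod_{i<k}N_i^{-2},\quad \ell_k=\prod_{i<k}r_i.
\]
When $k$ is fixed we omit it, and a prime denotes the same quantity at level $k+1$. Derivatives are denoted by dots. We also set
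\[
s=\ell/N,\qquad L=2\ell'=2r\ell,\qquad\tau=T'=T/N^2,\qquad D=\tau/L,\qquad\theta=T^{9/10}.
\]
Note that $s\in L\ZZ$ for large $k$. All comparisons between scales will follow from two facts. First, each of
\[
\eta^{-1/\eta},\qquad N,\qquad 1/r,\qquad 1/T,\qquad 1/\ell
\]
is eventually smaller than any fixed positive power of the next. Second, $\eta'/\eta\to1$, while $N'/N$ and $r/r'$ are $N^{o(1)}$. We only use levels $k\ge k_0$, with $k_0$ large. Constants $c,C$ and those in $O(\cdot)$ do not depend on $k$.

We now define a tree of \emph{pieces}. A piece $P$ has a base point $y_P\in\R^2$, a parameter $\omega_P\in\R$, and local coordinates
\[
z_P(y):=E(\omega_P)(y-y_P).
\]
The root has level $k_0$, base point $0$ and parameter $0$. At level $k$, call an integer $i$ \emph{admissible} if
\[
\eta N\le i\le(1-\eta)N\qquad\text{and}\qquad(i\bmod k^2)\ge9.
\]
A piece $P$ of level $k$ has one child $Q$ for every pair of integers $(q,a)$ such that
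\[
q\ell'\in[(i+\eta)s,(i+1-\eta)s]\ \text{ for an admissible }i,\qquad|a|\le(1-\eta)N^2/2-1.
\]
With $b=q\bmod2$, this child is defined by
\[
p_Q:=z_P(y_Q)=(q\ell',\,bs+aL),\qquad\omega_Q=\omega_P+a\tau.
\]
We call $(i,b)$ the \emph{block} of $Q$ and $a$ its \emph{row}. Since $s\in L\ZZ$,
\begin{equation}\label{eq:parity}
t_j(p_Q)\in bL/2+L\ZZ\qquad\text{for all }j\in J.
\end{equation}
In particular, for any one $j$, the pair $(t_j(p_Q),a)$ determines $b$ and hence $Q$.

Each piece has $(1-O(\eta))\,\ell T/(\ell'T')$ children. As $\sum_k\eta_k<\infty$, the number of pieces of level $k$ is comparable to $1/(\ell T)$.

Let $\Omega$ be the compact space of infinite branches, with its uniform probability measure $\PP$. We write $\zeta\in P$ if the branch $\zeta$ passes through $P$. Let $y(\zeta)$ and $\omega(\zeta)$ be the limits of $y_P$ and $\omega_P$ along $\zeta$, and abbreviate $z_P(\zeta)=z_P(y(\zeta))$. Our measures are
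\[
\lambda:=\text{the law of }y(\zeta),\qquad\mu_j:=\text{the law of }x_j(\zeta):=y(\zeta)+n_j(\omega(\zeta)).
\]
Clearly $\lambda$ is a center of the $\mu_j$.

We record where the points of a piece lie. Summing the increments along a branch $\zeta\in P$ gives
\begin{equation}\label{eq:fan}
|\omega(\zeta)-\omega_P|\le(1-\eta)T/2.
\end{equation}
It also shows that the second coordinate of $z_P(\zeta)$ is at most $2s$ in absolute value, and that $t_j(z_P(\zeta))\in[0.9\eta\ell,(1-0.9\eta)\ell]$. If $\zeta$ belongs to the child $Q$ above, then
\begin{equation}\label{eq:frames}
z_P(\zeta)=p_Q+E(-a\tau)z_Q(\zeta)=p_Q+z_Q(\zeta)+O(TL).
\end{equation}
Applying the preceding bounds to $Q$, we find that $z=(u,v)=z_P(\zeta)$ satisfies
\begin{gather}
v=bs+aL+O(\eta^2L),\qquad t_j(z)\in t_j(p_Q)+\big[\tfrac{\eta L}3,\tfrac L2-\tfrac{\eta L}3\big],\label{eq:fine}\\
t_j(z)\in(i+jb)s+\big[\tfrac{\eta s}2,s-\tfrac{\eta s}2\big].\label{eq:coarse}
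\end{gather}

\subsection{The classes have bounded densities}

\begin{lemma}\label{lem:ac}
The support of $\lambda$ has Hausdorff dimension at most one, and each $\mu_j$ has a bounded density.
\end{lemma}

\begin{proof}
For every $k$ the support of $\lambda$ is covered by $O(1/(\ell T))=\ell^{-1-o(1)}$ discs of radius $2\ell$. This proves the first statement.

Fix $j$. For a piece $P$ consider
\[
\Theta_P(t,\omega):=y_P+E(-\omega_P)(t,0)+n_j(\omega_P+\omega).
\]
At the origin, $\partial_t\Theta_P$ has a nonzero component along $n_j(\omega_P)$. The vector $\partial_\omega\Theta_P$ is orthogonal to $n_j(\omega_P)$, and it is nonzero by \eqref{eq:slope}. So $\Theta_P$ is a diffeomorphism on a fixed neighborhood of the origin, with bounds uniform in $P$. Let $U_P$ be the image under $\Theta_P$ of the rectangle
\begin{equation}\label{eq:rect}
\eta\ell/2\le t\le(1-\eta/2)\ell,\qquad|\omega|\le(1-\eta/2)T/2.
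\end{equation}
Its area is at least $c\ell T$.

Let $Q$ be a child of $P$ with row $a$, and let $(t,\omega)$ lie in the rectangle of $Q$. Then
\[
\Theta_Q(t,\omega)-\Theta_P(t_j(p_Q)+t,\,a\tau+\omega)=E(-\omega_P)\big(p_Q-(t_j(p_Q),0)\big)+O(TL).
\]
The first term on the right has size $O(\ell)$ and is orthogonal to $n_j(\omega_P)$. Up to an error $O(T\ell)$, it can be absorbed by changing the second argument of $\Theta_P$ by $O(\ell)$. Thus
\[
\Theta_Q(t,\omega)=\Theta_P\big(t_j(p_Q)+t+O(T\ell),\ a\tau+\omega+O(\ell)\big).
\]
Since $T\ell=o(\eta\ell')$ and $\ell=o(\eta\tau)$, the set $U_Q$ lies in the image under $\Theta_P$ of
\[
\big(t_j(p_Q),\,t_j(p_Q)+\ell'\big)\times\big((a-\tfrac12)\tau,\,(a+\tfrac12)\tau\big).
\]
These rectangles are contained in \eqref{eq:rect}, and they are disjoint for distinct children by \eqref{eq:parity}. By induction, the sets $U_P$ of a given level are pairwise disjoint.

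Now spread the mass $\PP(P)\le C\ell T$ of each piece of level $k$ uniformly over $U_P$. The resulting densities are bounded independently of $k$. They converge weakly to $\mu_j$, because $U_P$ is within distance $O(T)$ of $x_j(\zeta)$ for every $\zeta\in P$.
\end{proof}

\subsection{Dual potentials}
Call a tuple $(\zeta_j)_{j\in J}\in\Omega^J$ \emph{feasible} if there is a point $y\in\R^2$ such that
\begin{equation}\label{eq:feasible}
n_j(\omega(\zeta_j))\cdot(y-y(\zeta_j))\ge0\qquad\text{for all }j\in J.
\end{equation}
Expanding the square shows that \eqref{eq:feasible} holds whenever $|y-x_j(\zeta_j)|\le1$ for all $j$.

\begin{proposition}\label{prop:dual}
There are bounded Borel functions $g_j:\Omega\to\R$ such that $\sum_jg_j(\zeta)=0$ for every $\zeta$, and $\sum_jg_j(\zeta_j)<0$ for every feasible tuple whose entries are not all equal.
\end{proposition}

We build the $g_j$ one level at a time. Let $I_0=\{1,\dots,9\}$ and $I_1=-I_0$. For $I\in\{I_0,I_1\}$ and $0\le n\le8$, Vandermonde's determinant provides constants with $v^n=\sum_{j\in I}\gamma^I_{j,n}t_j(u,v)^n$. For a polynomial $W(v)=\sum_{n\le8}W_nv^n$, set $R_j^I[W](t)=\sum_nW_n\gamma^I_{j,n}t^n$ if $j\in I$, and $R_j^I[W]=0$ otherwise. Then
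\begin{equation}\label{eq:ridge}
\sum_jR_j^I[W](t_j(u,v))=W(v).
\end{equation}

To each piece $P$ we will attach \emph{data} $(\alpha,\beta,I,w)$. Here $\alpha\in[1/2,9]^J$ is balanced, $\beta\in\R^J$ has sum zero, $I\in\{I_0,I_1\}$, and $0\le w\le T\ell N^2/r$. Given the data, put $\Lambda=\sum_j\alpha_jc_j$ and
\begin{gather*}
W_P(v):=\frac{\Lambda D}{2}\,\frac{v^2(v-s)^2}{s^2}+w\,\frac{v^4(v-s)^4}{\ell^8},\qquad R_j^P:=R_j^I[W_P],\\
G_j(t):=\beta_j+e_j\alpha_jt-R_j^P(t),\qquad g_j^k(\zeta):=G_j\big(t_j(z_P(\zeta))\big)\quad\text{for }\zeta\in P.
\end{gather*}
By \eqref{eq:ridge},
\begin{equation}\label{eq:sumG}
\sum_jG_j(t_j(u,v))=-W_P(v).
\end{equation}
Since $D\ell^4/s^2=T\ell/(2r)$, for $t=O(\ell)$ we have
\begin{equation}\label{eq:Rbound}
|R_j^P|+\ell|\dot R_j^P|+\ell^2|\ddot R_j^P|\le C(T\ell/r+w).
\end{equation}
In particular $|\dot R_j^P|\le\theta$ and $1/4\le e_j\dot G_j\le10$ there.

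Near each of the lines $v=0$ and $v=s$, the polynomial $W_P$ is almost quadratic. Precisely, for $b\in\{0,1\}$ let $Z_b(\xi):=\Lambda D\xi^2/2-W_P(bs+\xi)$. The bound on $w$ gives $ws^6/\ell^8\le D$, and hence
\begin{equation}\label{eq:Z}
|Z_b(\xi)|\le CD|\xi|^3/s,\qquad|\dot Z_b(\xi)|\le CD\xi^2/s\qquad\text{for }|\xi|\le s.
\end{equation}

\begin{lemma}\label{lem:step}
Given data on a piece $P$ of level $k$, with $\alpha$ within $1/4$ of $\alpha^\circ$, one can choose data on its children $Q$ so that $\alpha^Q=\alpha+O(\theta)$ and:
\begin{enumerate}
\item[(i)] $|g_j^{k+1}-g_j^k|\le T\ell N^{-1/2}$ on $P$;
\item[(ii)] $\sum_jg_j^{k+1}(\zeta_j)\le-\eta^2T'\ell'$ for every feasible tuple that lies in $P$ but not in a single child of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the data of the children.} Let $Q$ have block $(i,b)$ and row $a$, and write $p=p_Q$. For $z=(u,v)$ and $\xi=v-bs$, define the affine function
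\begin{equation}\label{eq:f}
f_j^Q(z):=G_j(t_j(p))+\dot G_j(t_j(p))\,t_j(z-p)+\frac{\alpha_jc_jD}{2}\big(\xi^2-(\xi-aL)^2\big).
\end{equation}
By \eqref{eq:sumG} and its derivative at $p$,
\[
\sum_jf_j^Q(z)=Z_b(aL)+\dot Z_b(aL)(\xi-aL).
\]
Since $|a|\le N^2$ and $L/s=2rN$, \eqref{eq:Z} shows that this sum has value $O(\sqrt r\,\tau L)$ at $p$ and gradient $O(\sqrt r\,\tau)$.

The linear part of $f_j^Q$ is $\dot G_j(t_j(p))\,t_j+\alpha_jc_ja\tau v$. Because $\dot G_j=e_j\alpha_j+O(\theta)$, \eqref{eq:slope} shows that it equals $\tilde\alpha_je_jt_j\circ E(a\tau)$ up to an error $O(\theta T)$, for some $\tilde\alpha_j=\alpha_j+O(\theta)$. As $\theta T\le\sqrt r\,\tau$, it follows that $\sum_j\tilde\alpha_je_jt_j=O(\sqrt r\,\tau)$. Changing two entries of $\tilde\alpha$ by $O(\sqrt r\,\tau)$ produces a balanced vector $\alpha^Q$.

The remaining data are
\[
I^Q:=I_b,\qquad w^Q:=w_i:=\eta^{-34\,(k^2-(i\bmod k^2))}\,sT,\qquad\beta_j^Q:=f_j^Q(p)-\frac1{18}\sum_{l}f_l^Q(p)+\pi_j^Q,
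\]
where $\pi_j^Q=\eta^{17}w_i$ for $j\in I_b$ and $\pi_j^Q=-\eta^{17}w_i$ otherwise. The $\beta_j^Q$ sum to zero, and
\begin{equation}\label{eq:w}
\eta^{-34}sT\le w_i\le N^{o(1)}sT.
\end{equation}
Since $sT=T'\ell'N/r$, the required bound $w^Q\le T'\ell'N'^2/r'$ holds. Moreover $T'\ell'/r'=T\ell N^{-2+o(1)}\le sT$. So \eqref{eq:Rbound}, applied to $Q$, gives $R_j^Q=O(w_i)$ and $|\dot R_j^Q|\le\theta$ for $t=O(L)$.

For $\zeta\in Q$ put $\Pi_j(\zeta):=\pi_j^Q-R_j^Q(t_j(z_Q(\zeta)))$. By construction and \eqref{eq:frames},
\begin{equation}\label{eq:gfine}
g_j^{k+1}(\zeta)=f_j^Q(z_P(\zeta))+\Pi_j(\zeta)+O(\sqrt r\,\tau L).
\end{equation}
By Taylor's formula and \eqref{eq:Rbound}, $f_j^Q(z_P(\zeta))-g_j^k(\zeta)=O(T\ell N^2r+DN^4L^2)=O(sT)$. Hence
\begin{equation}\label{eq:gcoarse}
g_j^{k+1}(\zeta)=g_j^k(\zeta)+\Pi_j(\zeta)+O(sT).
\end{equation}
Together with \eqref{eq:w}, this proves (i).

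\medskip
\textbf{Step 2: confinement near the two lines.} Take a tuple as in (ii), with $\zeta_j$ in the child $Q_j$, and let $y$ satisfy \eqref{eq:feasible}. Write
\[
\Psi=\sum_jg_j^{k+1}(\zeta_j),\quad z=(u,v)=z_P(y),\quad z_j=(u_j,v_j)=z_P(\zeta_j),\quad\omega_j=\omega(\zeta_j)-\omega_P.
\]
In Steps 2--4 we dispose of several cases by showing $\Psi\le-sT$, which is stronger than (ii).

Condition \eqref{eq:feasible} says that $e_jt_j(E(\omega_j)(z-z_j))\ge0$. By \eqref{eq:slope}, there are $\sigma_j\ge0$ with
\begin{equation}\label{eq:slack}
e_jt_j(z-z_j)=\sigma_j-(c_j\omega_j+O(T^2))(v-v_j).
\end{equation}
In particular $e_jt_j(z)\ge-C\ell-CT|z|$ for all $j$. As $\alpha^\circ$ is positive and balanced, this forces $|z|\le C\ell$. Set $\sigma=\sum_j\sigma_j$. We compare $G_j(t_j(z_j))$ with $G_j(t_j(z))$ by the mean value theorem and \eqref{eq:slack}. With \eqref{eq:sumG} and \eqref{eq:gcoarse}, this gives
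\[
\Psi\le-W_P(v)-\sigma/4+CT(|v|+s)+\sum_j\Pi_j(\zeta_j).
\]
The last two terms are $O(T\ell)$. Choose $b\in\{0,1\}$ to minimize $|v-bs|$, and put $\xi=v-bs$. Then $W_P(v)\ge D\xi^2$. Both $D\eta^4s^2$ and $\eta^2L$ are much larger than $T\ell$, so $\Psi\le-sT$ unless
\begin{equation}\label{eq:near}
|\xi|<\eta^2s\qquad\text{and}\qquad\sigma<\eta^2L.
\end{equation}
We assume \eqref{eq:near} from now on. Then
\begin{gather}
t_j(z_j)-t_j(z)=O(\sigma+T\ell)=O(\eta^2L),\label{eq:same}\\
\Psi\le CsT-\sigma/4+\sum_j\Pi_j(\zeta_j).\label{eq:Psi}
\end{gather}

\textbf{Step 3: the blocks.} Let $i=\lfloor u/s\rfloor$, and let $(i_j,b_j)$ be the block of $Q_j$. Since $t_j(z)=u+jbs+O(\eta^2s)$, \eqref{eq:coarse} and \eqref{eq:same} give $i_j+jb_j=i+jb$. Call $j$ \emph{displaced} if $b_j\ne b$. Then
\[
i_j=\begin{cases}i&\text{if $j$ is not displaced,}\\ i-|j|&\text{if $j$ is displaced and }j\in I_b,\\ i+|j|&\text{if $j$ is displaced and }j\notin I_b.\end{cases}
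\]
The integer $i$ is admissible. Otherwise every $j$ would be displaced and both $i\pm1$ would be admissible, whereas non-admissible integers occur in runs of at least nine. For the same reason, $i$ and all $i_j$ lie in one run of admissible integers. Along such a run the weight decreases by the factor $\eta^{34}$ at each step. Recalling that $R_j^{Q_j}=0$ for $j\notin I_{b_j}$, we obtain:
\begin{itemize}
\item if $j\in I_b$ is displaced, then $\Pi_j(\zeta_j)=-\eta^{17}w_{i_j}\le-\eta^{-17}w_i$;
\item if $j\in I_b$ is not displaced, then $\Pi_j(\zeta_j)=O(w_i)$;
\item if $j\notin I_b$, displaced or not, then $\Pi_j(\zeta_j)=O(\eta^{17}w_i)$.
\end{itemize}
If some $j\in I_b$ is displaced, \eqref{eq:Psi} and \eqref{eq:w} give $\Psi\le-sT$. We assume from now on that no $j\in I_b$ is displaced.

\medskip
\textbf{Step 4: nine projections determine the other nine.} By \eqref{eq:parity}, \eqref{eq:fine} and \eqref{eq:same}, for $j\in I_b$ the residue of $t_j(z)-bL/2$ modulo $L$ lies in $[\eta L/4,L/2-\eta L/4]$. The differences of consecutive residues lie in $(-L/2,L/2)$ and are congruent to $v$, so they all equal one number $\bar v$. The residues therefore have the form $t_j(\bar z)$ for a point $\bar z=(\bar u,\bar v)=O(L)$.

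Put $p=z-\bar z$. Its second coordinate is $bs+aL$ for some integer $a$, and $t_j(p)\in bL/2+L\ZZ$ for all $j\in J$. We do not claim that $p$ is the base point of a child. For $j\in I_b$ we have $t_j(p_{Q_j})=t_j(p)$, so by \eqref{eq:frames} and \eqref{eq:same},
\[
t_j(z_{Q_j}(\zeta_j))=t_j(\bar z)+O(\sigma+T\ell).
\]
The polynomials $W_{Q_j}$, $j\in I_b$, differ only through their constants $\Lambda^{Q_j}=\Lambda+O(\theta)$. Replacing these by $\Lambda$ changes each $R_j^{Q_j}$ by $O(\theta sT)$. We can then apply \eqref{eq:ridge} at $\bar z$ and drop the nonnegative quartic term, to get
\begin{equation}\label{eq:octic}
\sum_{j\in I_b}R_j^{Q_j}\big(t_j(z_{Q_j}(\zeta_j))\big)\ge w_i\,\frac{\bar v^4(\bar v-s')^4}{\ell'^8}-C\theta(\sigma+T\ell).
\end{equation}
If $|\bar v|\ge\eta^2L$, the fraction is at least $\eta^{16}$. In that case \eqref{eq:Psi} and \eqref{eq:w} give
\[
\Psi\le CsT+C\eta^{17}w_i-\eta^{16}w_i\le-sT.
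\]

We may thus assume $|\bar v|<\eta^2L$. Now $t_j(\bar z)\in[\eta L/5,L/2-\eta L/5]$ for \emph{every} $j\in J$. By \eqref{eq:same}, $t_j(z_j)\in t_j(p)+(0,L/2)$. Comparing with \eqref{eq:parity} and \eqref{eq:fine}, we conclude that
\begin{equation}\label{eq:aligned}
t_j(p_{Q_j})=t_j(p)\quad\text{and}\quad(i_j,b_j)=(i,b)\qquad\text{for all }j\in J.
\end{equation}

\textbf{Step 5: the rows.} By \eqref{eq:aligned}, the constants $\pi_j^{Q_j}$ sum to zero, and $R_j^{Q_j}=0$ for $j\notin I_b$. Since $\theta T\ell\le\sqrt r\,\tau L$, \eqref{eq:gfine} and \eqref{eq:octic} yield
\begin{equation}\label{eq:last1}
\Psi\le\sum_jf_j^{Q_j}(z_j)+C\theta\sigma+C\sqrt r\,\tau L.
\end{equation}
Let $a_j$ be the row of $Q_j$. From the linear part of \eqref{eq:f} and from \eqref{eq:slack},
\begin{equation}\label{eq:last2}
f_j^{Q_j}(z_j)\le f_j^{Q_j}(z)-\sigma_j/4+\alpha_jc_j(\omega_j-a_j\tau)(v-v_j)+C\theta T\ell.
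\end{equation}
By \eqref{eq:aligned}, all the $G_j$ are linearized at the projections of the same point $p$. Using \eqref{eq:sumG} and $\xi=aL+\bar v$, we get
\begin{equation}\label{eq:last3}
\sum_jf_j^{Q_j}(z)=Z_b(aL)+\dot Z_b(aL)\bar v+\frac{\Lambda D}2\bar v^2-\frac D2\sum_j\alpha_jc_j(\xi-a_jL)^2.
\end{equation}

Put $m_j=|a-a_j|$. If all $m_j$ vanished, \eqref{eq:aligned} would give $p_{Q_j}=p$ for all $j$, and the tuple would lie in a single child. Hence $\sum_jm_j^2\ge1$.

By \eqref{eq:Z}, the first two terms of \eqref{eq:last3} are at most $C\tau L\,a^2\,|a|L/s$. If $|a|\le N^2$, this is $O(\sqrt r\,\tau L)$. If $|a|>N^2$, then $|a|\le2m_j$ for all $j$, while $|a|L/s\le2\eta^2$ by \eqref{eq:near}. In both cases the first three terms of \eqref{eq:last3} are at most $C\eta^2\tau L\sum_jm_j^2$.

Finally, both $|\xi-a_jL|$ and $|v-v_j|$ equal $(m_j+O(\eta^2))L$, by \eqref{eq:fine}. Also $|\omega_j-a_j\tau|\le(1-\eta')\tau/2$, by \eqref{eq:fan} applied to $Q_j$. Combining \eqref{eq:last1}--\eqref{eq:last3}, we arrive at
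\[
\frac{\Psi}{\tau L}\le\frac12\sum_j\alpha_jc_j\big((1-\eta')m_j-m_j^2\big)+C\eta^2\sum_jm_j^2.
\]
The $m_j$ are integers, so $m_j\le m_j^2$. The right side is therefore at most $(-\eta'/4+C\eta^2)\sum_jm_j^2\le-\eta^2$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Give the root the data $(\alpha^\circ,0,I_0,0)$ and apply \textbf{Lemma} \ref{lem:step} repeatedly. This is possible because $\sum_{k\ge k_0}\theta_k$ is small, so every $\alpha^P$ stays within $1/4$ of $\alpha^\circ$. By (i), the $g_j^k$ converge uniformly to bounded functions $g_j$, and
\[
|g_j-g_j^{k+1}|\le2T'\ell'N'^{-1/2}=o(\eta^2T'\ell').
\]
By \eqref{eq:sumG} and \eqref{eq:Rbound}, $\sum_jg_j^k(\zeta)\to0$ for every $\zeta$. A feasible tuple whose entries are not all equal has a last common piece. Applying (ii) to that piece gives $\sum_jg_j(\zeta_j)<0$.
\end{proof}

\subsection{Returning to the barycenter problem}
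Let $Y$ have the law of an arbitrary center of the $\mu_j$, coupled to $X_j\sim\mu_j$ with $|X_j-Y|\le1$. Using fresh randomness, draw $\zeta_j$ from the conditional law of $\zeta$ given $x_j(\zeta)=X_j$. Each $\zeta_j$ has law $\PP$, and the tuple is almost surely feasible, with $y=Y$ in \eqref{eq:feasible}. Since
\[
\EE\sum_jg_j(\zeta_j)=\int\sum_jg_j\,d\PP=0,
\]
\textbf{Proposition} \ref{prop:dual} shows that almost surely all $\zeta_j$ equal one branch $\zeta$. The vectors $n_j(\omega(\zeta))$ span the plane and have a vanishing combination with positive coefficients, so \eqref{eq:feasible} forces $Y=y(\zeta)$. Hence $\lambda$ is the only center. Its support has dimension at most one by \textbf{Lemma} \ref{lem:ac}, and at least one by \textbf{Theorem} \ref{thm:lower}(i).

For $d>2$, multiply each $\mu_j$ by the uniform measure $\upsilon$ on $[0,1]^{d-2}$. Given any center, the argument above applies to the first two coordinates, and shows that the distance in these coordinates is exactly one. The other coordinates cannot move, so the only center is $\lambda\otimes\upsilon$. Its support has dimension $d-1$. For $K>18$, repeat one of the classes. This completes the proof of \textbf{Theorem} \ref{thm:euclid}.\qed

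\section{Polyhedral norms and examples}\label{sec:examples}

\subsection{Toy example: three classes in three dimensions}
Take the $\ell^\infty$ norm. Let $Y$ have a smooth density on the plane $y_1+y_2+y_3=0$, with $\|Y\|\le1/2$. Let $U$ be independent of $Y$, with a smooth density supported in $[-1/2,1/2]$. The vectors
\[
(U,\,Y_2+1,\,Y_3-1),\qquad(Y_1-1,\,U,\,Y_3+1),\qquad(Y_1+1,\,Y_2-1,\,U)
\]
have smooth densities on $\R^3$, and the law of $Y$ is a center.

In each coordinate two of the classes have means at distance two, so both must spend their entire budget in that coordinate. Any center therefore has the same two-dimensional marginals as $Y$. These determine the integral of $(y_1+y_2+y_3)^2$, which must vanish. The general form of this argument is the following.

\begin{lemma}\label{lem:faces}
Let $\nu_1,\dots,\nu_K$ be nonzero vectors with sum zero. Let $F_i$ be the face of $\BB$ on which $z\mapsto\nu_i\cdot z$ is maximal, and let $V_i$ be the span of $F_i-F_i$. Suppose that the subspace $V$ satisfies $V+V_i=\R^d$ for all $i$, and let $\lambda$ have a smooth, compactly supported probability density on $V$. Then there are probability densities $\mu_i\in C_c^\infty(\R^d)$ with center $\lambda$ such that every center has the same image as $\lambda$ in each quotient $\R^d/V_i$.
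\end{lemma}

\begin{proof}
Let $\mu_i$ be the law of $Y+Z_i$, where $Y\sim\lambda$, and $Z_i$ is independent with a smooth density compactly supported in the relative interior of $F_i$. Since $V+V_i=\R^d$, $\mu_i$ has a smooth density. Let $X_i\sim\mu_i$ be coupled to $\widetilde Y$ with $X_i-\widetilde Y\in\BB$. Then
\[
\EE\sum_i\nu_i\cdot(X_i-\widetilde Y)=\sum_i\nu_i\cdot\EE X_i=\sum_i\max_{z\in\BB}\nu_i\cdot z.
\]
Hence $X_i-\widetilde Y\in F_i$ almost surely, which determines the law of $\widetilde Y$ modulo $V_i$.
\end{proof}

\subsection{Theorem \ref{thm:cube}: lower bound}
We use \textit{Remark} \ref{rem:reduce}. Let $X_i$ be absolutely continuous random vectors such that the interval $\bigcap_i[X_{ik}-1,X_{ik}+1]$ is nonempty for every coordinate $k$. Given the $X_i$, draw the coordinates $Y_k$ independently and uniformly from these intervals.

Let $F$ be the set of coordinates whose interval is not a single point, and let $S_i=\{k\notin F:|X_{ik}-Y_k|=1\}$. We condition on $F$, on the $S_i$, and on the signs of $X_{ik}-Y_k$ for $k\in S_i$. All of these are functions of $(X_1,\dots,X_K)$. The vector $(Y_k)_{k\in S_i}$ is then a translate of a marginal of $X_i$, and $(Y_k)_{k\in F}$ has a conditional density given the $X_i$. So $(Y_k)_{k\in F\cup S_i}$ has a density.

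Every $k\notin F$ belongs to at least two of the $S_i$. Hence
\[
\max_i|F\cup S_i|\ge|F|+2(d-|F|)/K\ge2d/K.
\]
If this maximum is at least two, it is at least $m$, and the law of $Y$ is $\ll\HH^m$.

Otherwise $F$ is empty and $|S_i|\le1$ for all $i$. Split further into countably many events on each of which, for some $\eta>0$, the vector $Y$ lies in a fixed cube of side $\eta$ and $|X_{ik}-Y_k|\le1-\eta$ for all $i$ and $k\notin S_i$. On such an event, resample the coordinates of $Y$ outside $S_i$ independently from their marginals. The result stays within distance one of $X_i$. Its law is the product of the one-dimensional marginals of $Y$, which does not depend on $i$ and is absolutely continuous. This proves (i).

\subsection{Theorem \ref{thm:cube}: upper bound}
We first decide which classes constrain which coordinates. A partition of $[K]$ into two nonempty parts \emph{splits} a set if the set meets both parts.

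\begin{lemma}\label{lem:sets}
There are sets $A_1,\dots,A_d\subseteq[K]$, each of size at least two, such that every $i\in[K]$ lies in exactly $m$ of them and every partition splits at least $m$ of them.
\end{lemma}

\begin{proof}
For $2\le e\le K$, divide $[K]$ into $e$ nonempty intervals, regarded cyclically. Let $\mathcal C_e$ be the list of the $e$ unions of two consecutive intervals. Each $i$ lies in two of these sets, and every partition splits at least two.

If $m=2q$, then $e=d-(q-1)K$ lies in $[2,K]$. Take $\mathcal C_e$ and $q-1$ copies of $\mathcal C_K$.

If $m=2q+1$, then $q\ge1$ and $e=d-qK$ lies in $[1,K/2]$. Take $q$ copies of $\mathcal C_K$ and the $e$ residue classes modulo $e$. A partition that does not consist of two cyclic arcs splits at least $4q\ge m$ sets. A partition into two arcs splits $2q$ sets from the cycles, and one of its parts is a proper interval of $[K]$. This interval either meets every residue class or contains exactly one element of some class. In both cases a class is split.
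\end{proof}

If $m=d$, take $V=\R^d$ below. Otherwise consider the graph on $[d]$ in which $k$ and $l$ are adjacent when $A_k\cap A_l\ne\emptyset$. It is $m$-connected. Indeed, if deleting some vertices disconnects it, the union of the $A_k$ over one remaining component defines a partition that splits only deleted sets.

The theorem of Lov\'asz, Saks and Schrijver \cite{LSS} states that the vertices of an $m$-connected graph on $d$ vertices can be assigned vectors $v_k\in\R^{d-m}$ such that distinct nonadjacent vertices receive orthogonal vectors and any $d-m$ of the vectors are linearly independent. Put
\[
V=\Big\{y\in\R^d:\sum_ky_kv_k=0\Big\}.
\]
Then $\dim V=m$, and $V$ projects bijectively onto any $m$ coordinates.

Choose vectors $\nu_i$ with sum zero such that $\nu_{ik}\ne0$ exactly when $i\in A_k$. The quotient $\R^d/V_i$ in \textbf{Lemma} \ref{lem:faces} records the $m$ coordinates $k$ with $i\in A_k$, so $V+V_i=\R^d$ and the lemma applies. Every nonzero term in the expansion of $|\sum_ky_kv_k|^2$ involves only coordinates recorded by a single class. This function therefore has the same integral under every center as under $\lambda$, namely zero. Every center is thus supported on $V$, where it is determined by its image in $\R^d/V_1$. This proves (ii).\qed

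\subsection{Other polyhedral norms}
The next result applies, for instance, to $\ell^1$ attacks in dimension three or more.

\begin{corollary}
Let $d\ge2$, $K\ge3$, and let $\BB$ be a polytope. If $d=2$ and $\BB$ is a parallelogram, then absolutely continuous data always have an absolutely continuous generalized barycenter. In all other cases there are densities in $C_c^\infty(\R^d)$ all of whose generalized barycenters are supported on one hyperplane.
\end{corollary}

\begin{proof}
The first statement is \textbf{Theorem} \ref{thm:cube}(i) after a linear change of variables.

In the other cases, the polar body $\BB^\circ$ has a section by a plane $H$ through the origin that is not a parallelogram. This is clear for $d=2$. For $d\ge3$, take a vertex of a three-dimensional central section, and a plane through it and the origin that contains none of the edges at that vertex. Two of these edges lie on the same side of the plane. Tilting the plane slightly toward them gives sections with two arbitrarily close vertices. This is impossible for parallelograms that contain a fixed disc.

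Rescale three pairwise nonparallel vertices of $\BB^\circ\cap H$, allowing negative factors, to obtain $\nu_1+\nu_2+\nu_3=0$. Each $\nu_i$ exposes an edge of the projection of $\BB$ onto $H$, so $V_i$ projects onto $\nu_i^\perp\cap H$. Choose $\nu\in H$ parallel to no $\nu_i$, and put $V=\nu^\perp$. Then $V+V_i=\R^d$, and $(\nu\cdot y)^2$ is a linear combination of the three functions $(\nu_i\cdot y)^2$. By \textbf{Lemma} \ref{lem:faces}, every center is supported on $V$. For $K>3$, repeat a class.
\end{proof}

\section{Conclusions and future directions}\label{sec:concl}

We have shown that generalized barycenters, unlike $p$-Wasserstein barycenters for $1<p<\infty$, need not inherit a density from the data, and that the possible loss of dimension depends strongly on the norm. Three questions remain open.

First, for the Euclidean norm we do not know the least number of classes that can force a singular barycenter. It lies between $3$ and $18$. For $K\ge18$ and $d\ge3$, we also do not know the largest codimension that can be forced. It lies between $1$ and $\min\{K-2,d-1\}$.

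Second, the densities in \textbf{Theorem} \ref{thm:euclid} are only shown to be bounded. Smoothness does not prevent singularities for $\ell^\infty$, but it may do so for the Euclidean norm.

Finally, all our examples occur at the smallest budget that allows the adversary to make the classes identical. At any larger budget the center can be mollified. It would be interesting to know whether fixed data can force singular attacks over a whole interval of budgets.

\end{document}
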